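\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Aggregation of imprecise models, beliefs, and preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A model whose output is a compact convex subset of $\R^d$ assigns a worst-case value to each affine payoff. Call an aggregation rule rational if the value assigned by the union of two disjoint groups of models is always a strict weighted average of the values assigned by the two groups. The coefficient may depend on the groups and on the payoff. Such rules can be built in three ways. (1) Average the outputs with fixed weights. (2) Let the weight of each model range over an interval, and keep all the resulting averages. (3) Give each model a convex set of weighted points, add these sets, and normalize. We show that all rational rules are of the form (3) if $d\ge2$ and every point of $\R^d$ is the output of some model. We also determine exactly which convex sets can occur. If the individual outputs are points and fill a convex set not contained in a line, then all rational rules are of the form (2). Neither result assumes continuity, symmetry, or replication of models.

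We then consider the weaker extended Pareto axiom, for finitely many point outputs of which no three are collinear. We show that agreements between pairs, however incomplete, extend to all groups if and only if a single ranked weighted average respects them all, and we compute the largest extension. Applications concern utilitarianism with incomplete preferences, belief formation, and average choice.
\end{abstract}

\maketitle

\section{Introduction}

This paper characterizes rational aggregation when the outcome of a model, or of a group of models, is a set. Its starting point is the work of Hamze Bajgiran and Owhadi \cite{HO}, which builds on \cite{SS,BGSS}. They study rules that attach a vector to each finite group of models, so that the vector of a disjoint union lies between the vectors of its two parts. Under a richness condition, such a rule averages the highest-ranked models with weights that do not depend on the group. A qualitative consistency requirement thus produces numerical weights, which can be read as a prior, as a Luce rule, or as interpersonal comparisons of utility.

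That theory requires every model and every group to commit to one prediction, one belief, or one utility function. In uncertainty quantification, a model often delivers only a set of admissible values. Experts who disagree may settle on a range of compromises, even if each of them is precise. Baucells and Shapley \cite{BS} allowed coalitions to have incomplete preferences. Their weights, however, come from assuming that enough pairs have complete preferences, and this assumption makes every coalition complete. It is natural to ask what consistency implies when the imprecision does not disappear.

We evaluate a set by the worst-case value that it gives to each affine payoff, and we impose the strict weighted averaging axiom of \cite{HO} on these values, one payoff at a time. For point outcomes this is exactly the original axiom. In dimension at least two, and provided that every point is the output of some model, our main result is the following.

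\emph{Each model has a closed convex set of weighted points, which does not depend on the group. The outcome of a group is the closure of the set of centers of mass obtained by choosing one weighted point from the set of each member.}

We prove three theorems. Theorem \ref{thm:precise} treats precise models whose outputs fill a convex set that is not contained in a line. In this case disagreement can produce imprecision in only one way, namely through an interval of weights for each model. Theorem \ref{thm:general} is the representation above, together with its converse and uniqueness. It reveals a phenomenon that the strict axiom excludes for point outcomes: a model may keep certain points in the aggregate whatever the other models say. Theorem \ref{thm:pareto} retains only the extended Pareto axiom. For finitely many precise models in general position, it determines which systems of incomplete bilateral agreements are consistent with that axiom, and exactly what they imply for larger groups. No pair is required to be complete.

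These results cannot be obtained by applying \cite{HO} to each payoff. For a fixed payoff the values are real numbers. This is the collinear case, which the richness condition excludes and in which weights need not exist. The weights arise from the interaction between the axiom and the convexity of the outcomes. A three-dimensional space of payoffs is enough for this, however large the groups are.

Section \ref{sec:model} states the theorems, and Sections \ref{sec:pref} and \ref{sec:belief} apply them. Section \ref{sec:lit} discusses earlier work. The theorems are proved in the Appendix.

\section{Model aggregation}\label{sec:model}

Let $X$ be a nonempty set of models and $X^*$ the family of its nonempty finite subsets. Let $\mathcal K$ be the family of nonempty compact convex subsets of $\R^d$.

\begin{definition}
An \textbf{\emph{aggregation rule}} is a map $F:X^*\to\mathcal K$. We write $F(x)$ for $F(\{x\})$. A model $x$ is \textbf{\emph{precise}} if $F(x)$ is a single point, which we denote by $f(x)$.
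\end{definition}

A \emph{test} is an affine function $\xi:\R^d\to\R$, thought of as the payoff of a proposal. The tests form a vector space $\Xi$ of dimension $d+1$. The \emph{value} of $\xi$ for a group $A$ is
\[
e_A(\xi)=\min_{p\in F(A)}\xi(p).
\]
These values determine $F(A)$.

\begin{definition}
The rule $F$ satisfies the \textbf{\emph{strict weighted averaging}} axiom if, for all disjoint $A,B\in X^*$ and every test $\xi$, there is $\lambda=\lambda(A,B,\xi)\in(0,1)$ such that
\begin{equation}\label{eq:swa}
e_{A\cup B}(\xi)=\lambda e_A(\xi)+(1-\lambda)e_B(\xi).
\end{equation}
It satisfies the \textbf{\emph{extended Pareto}} axiom if, for all such $A,B,\xi$, the inequalities $e_A(\xi)\ge0$ and $e_B(\xi)\ge0$ imply $e_{A\cup B}(\xi)\ge0$. Equivalently, $F(A\cup B)\subset\conv(F(A)\cup F(B))$.
\end{definition}

Since a constant can be added to any test, the first axiom is equivalent to the sign rule
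\begin{equation}\label{eq:sign}
e_A(\xi)\,e_B(\xi)\ge0\quad\Longrightarrow\quad \sgn e_{A\cup B}(\xi)=\sgn\big(e_A(\xi)+e_B(\xi)\big),
\end{equation}
where $\sgn$ takes the values $-1,0,1$. In words, the union approves a proposal that both groups approve and blocks one that both block, and a group on the margin defers to the other. The extended Pareto axiom is weaker, since it says nothing about proposals that both groups block.

\begin{example}\label{ex:mink}
For $w:X\to\R_{++}$, the Minkowski average $F(A)=\sum_{x\in A}w(x)F(x)\big/\sum_{x\in A}w(x)$ satisfies \eqref{eq:swa}, with $\lambda$ independent of $\xi$.
\end{example}

\begin{example}\label{ex:int}
Let all models be precise, and let $a,b:X\to\R_{++}$ satisfy $a\le b$. Define
\begin{equation}\label{eq:int}
F(A)=\left\{\frac{\sum_{x\in A}w_xf(x)}{\sum_{x\in A}w_x}\ :\ a(x)\le w_x\le b(x)\text{ for all }x\in A\right\}.
\end{equation}
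Then $e_A(\xi)$ has the sign of
\begin{equation}\label{eq:psi}
\psi_A(\xi)=\sum_{x\in A}\psi_x(\xi),\qquad \psi_x(\xi)=\min\big\{a(x)\xi(f(x)),\ b(x)\xi(f(x))\big\}.
\end{equation}
Since $\psi_A$ is additive in $A$, the sign rule \eqref{eq:sign} holds.
\end{example}

Our first theorem says that, on a convex domain, there are no other rules for precise models.

\begin{theorem}\label{thm:precise}
Suppose that all models are precise and that $\{f(x):x\in X\}$ is a convex set not contained in a line. The following are equivalent:
\begin{enumerate}
\item $F$ satisfies the strict weighted averaging axiom.
\item There are functions $a,b:X\to\R_{++}$ with $a\le b$ such that \eqref{eq:int} holds for all $A\in X^*$.
\end{enumerate}
Moreover, the pair $(a,b)$ is unique up to a common positive factor.
\end{theorem}

We now allow imprecise models. A point $p$ with weight $w>0$ is encoded by the vector $(w,wp)\in\R_{++}\times\R^d$, and is recovered by the map $\pi(w,v)=v/w$. Adding such vectors and applying $\pi$ gives the center of mass. We identify the test $\xi(p)=t+\theta\cdot p$ with the linear functional $(w,v)\mapsto tw+\theta\cdot v$.

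\begin{definition}
A \textbf{\emph{weight set}} is a nonempty closed convex set $C\subset\R^{1+d}$ such that $C\subset\R_{++}\times\R^d$, the set $\pi(C)$ is bounded, and
\[
\sigma_C(\xi)=\inf_{u\in C}\xi(u)
\]
is continuous as a map from $\Xi\setminus\{0\}$ to $[-\infty,\infty)$.
\end{definition}

Every nonempty compact convex subset of $\R_{++}\times\R^d$ is a weight set. The last condition matters only for unbounded sets, and is the continuity condition of Gale and Klee \cite{GK}.

\begin{theorem}\label{thm:general}
Let $d\ge2$, and suppose that every point of $\R^d$ is the output of some precise model. The other models may have arbitrary outputs in $\mathcal K$. The following are equivalent:
\begin{enumerate}
\item $F$ satisfies the strict weighted averaging axiom.
\item There are weight sets $(C_x)_{x\in X}$ such that, for all $A\in X^*$,
\begin{equation}\label{eq:main}
F(A)=\cl\pi\Big(\sum_{x\in A}C_x\Big)
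=\cl\left\{\frac{\sum_{x\in A}w_xp_x}{\sum_{x\in A}w_x}\ :\ (w_x,w_xp_x)\in C_x\text{ for all }x\in A\right\}.
\end{equation}
\end{enumerate}
Moreover, the family $(C_x)$ is unique up to a common positive factor. The set $C_x$ is compact if and only if $\bigcap_{A\ni x}F(A)=\emptyset$.
\end{theorem}

In Example \ref{ex:mink}, each $C_x$ lies at a constant weight. In Example \ref{ex:int}, each $C_x$ is a segment on a ray through the origin. In general, the weights available to a model depend on which of its points is used.

\begin{example}[A veto]
The paraboloid $C=\{(w,v):w\ge1+|v|^2\}$ is a weight set. Indeed, $\pi(C)$ is the closed ball of radius $1/2$, and $\sigma_C(t,\theta)$ equals $t-|\theta|^2/(4t)$ for $t>0$ and $-\infty$ at every other nonzero test. A model with this weight set keeps the origin in the outcome of every group to which it belongs, although the strict axiom holds.
\end{example}

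We turn to the extended Pareto axiom. A set of precise models is \emph{in general position} if their outputs are distinct and no three are collinear. A \emph{bilateral agreement} between $x$ and $y$ is a nonempty closed subsegment $I(x,y)=I(y,x)$ of $[f(x),f(y)]$. It may be anything from one point to the whole segment. Given an agreement for each pair, let $W(A)$ be the cone of all $w\in\R_+^A$ such that
\[
\frac{w_xf(x)+w_yf(y)}{w_x+w_y}\in I(x,y)\qquad\text{for all distinct }x,y\in A\text{ with }w_x+w_y>0 .
\]
A \emph{ranked weighted average} is a point-valued rule of the kind obtained in \cite{HO}. It is specified by a weak order and positive weights on $X$, and it assigns to $A$ the weighted average of the outputs of the highest-ranked members of $A$.

\begin{theorem}\label{thm:pareto}
Let $X$ be a finite set of precise models in general position, with a bilateral agreement for each pair. The following are equivalent:
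\begin{enumerate}
\item Some rule $F$ with the given individual outputs satisfies the extended Pareto axiom and $F(\{x,y\})=I(x,y)$ for all pairs.
\item Some ranked weighted average $g$ satisfies $g(\{x,y\})\in I(x,y)$ for all pairs.
\end{enumerate}
In this case
\begin{equation}\label{eq:sharp}
F^\sharp(A)=\Big\{\sum_{x\in A}w_xf(x)\ :\ w\in W(A),\ \sum_{x\in A}w_x=1\Big\}
\end{equation}
is a rule as in (1), and every such rule satisfies $F(A)\subset F^\sharp(A)$ for all $A$.
\end{theorem}

When $I(x,y)$ contains neither $f(x)$ nor $f(y)$, let $r(x,y)\in(0,\infty)$ be the largest ratio $w_x/w_y$ that it allows. The product $r(x,y)r(y,x)\ge1$ measures the indecision of the pair. It turns out that indecision does not accumulate as groups grow.

\begin{corollary}\label{cor:stable}
Let $F$ be as in Theorem \ref{thm:pareto}(1). Suppose that the rates $r$ are defined for all pairs and that $r(x,y)r(y,x)\le\kappa$. Then there are positive weights $(w_x)_{x\in X}$ such that, for all $A\in X^*$ and $p\in F(A)$,
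\[
\left|p-\frac{\sum_{x\in A}w_xf(x)}{\sum_{x\in A}w_x}\right|\le\Big(1-\frac1\kappa\Big)\max_{x,y\in A}|f(x)-f(y)| .
\]
\end{corollary}

\begin{proof}
Take a nonzero $w\in W(X)$. It is strictly positive because the rates are finite. Given $A$, rescale $w$ to have sum $1$ on $A$, and let $w'$ represent $p$ as in \eqref{eq:sharp}. For $x,y\in A$ we have $w'_x/w_x\le\kappa\,w'_y/w_y$. Some $x$ has $w'_x\ge w_x$, so $w'\ge w/\kappa$ on $A$. Hence $w'=w/\kappa+(1-1/\kappa)w''$ for a probability vector $w''$ on $A$.
\end{proof}

The following examples show the role of the hypotheses.

\begin{example}
Theorems \ref{thm:precise} and \ref{thm:general} fail on a line. Let $X=\R$, and let $F(A)$ consist of the root $t$ of $\sum_{x\in A}(x-t)^3=0$. This rule satisfies \eqref{eq:swa}. It sends pairs to their midpoints, so either representation would make it the arithmetic mean. However, $F(\{0,1,3\})\ne\{4/3\}$.
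\end{example}

\begin{example}
Three non-collinear outputs, which suffice for the strict axiom in \cite{HO}, do not suffice in Theorem \ref{thm:precise}. Let $X$ consist of the vertices of a triangle, and let $F(X)$ be a closed disc in its interior. Let the outcome of a pair be the projection of the disc from the third vertex onto the opposite side. Then \eqref{eq:swa} holds, but every set of the form \eqref{eq:int} is a polytope.
\end{example}

\begin{example}
Theorem \ref{thm:pareto} does not extend to agreements between triples. Let $f(i)$, $i\in\mathbb Z/4\mathbb Z$, be the successive vertices of a square centered at $0$. Give each pair its whole segment, and put $F(\{i-1,i,i+1\})=\{f(i)/2\}$ and $F(X)=\{0\}$. The extended Pareto axiom holds. A ranked weighted average with these values on triples would have a single rank and $w_i=2w_{i+1}$ for all $i$, which is impossible.
\end{example}

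\section{Preference aggregation and duality}\label{sec:pref}

Let $L=\{p\in\R^m_+:\sum_ip_i\le1\}$ be the set of lotteries on $m+1$ prizes, where $m\ge3$. A nonempty set $U\subset\R^m$ of utilities defines a possibly incomplete preference, in which $p\succsim q$ means that $u\cdot p\ge u\cdot q$ for all $u\in U$; see \cite{DMO}. The elements of $X$ are now agents.

\subsection{Utilitarianism with incomplete preferences}
We first use the minimal agreement condition of \cite{HO}. Fix a nonzero difference $\nu$ of two lotteries, and suppose that the preference $\succsim_A$ of each coalition is given by a nonempty compact convex subset $F(A)$ of $H=\{u:u\cdot\nu=1\}$. The \emph{verdict} of $A$ on replacing $q$ by $p$ is
\[
s_A(p,q)=\sgn\min_{u\in F(A)}u\cdot(p-q).
\]
Call the preferences \emph{consistent} if $s_{A\cup B}=\sgn(s_A+s_B)$ whenever $A,B$ are disjoint and $s_As_B\ge0$. When all preferences are complete, this is the notion of consistency in \cite{HO}.

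\begin{corollary}
Suppose that every $u\in H$ is the utility of some agent with a complete preference. Then the preferences are consistent if and only if there are weight sets $C_x\subset\R^m$, with $u\cdot\nu$ as the weight coordinate, such that for every coalition $A$
\[
p\succsim_Aq\iff\sum_{x\in A}u_x\cdot p\ge\sum_{x\in A}u_x\cdot q\quad\text{for all choices }u_x\in C_x .
\]
The sets $C_x$ are unique up to a common positive factor.
\end{corollary}

\begin{proof}
The affine space $H$ has dimension $m-1\ge2$. Every test on $H$ is a positive multiple of $u\mapsto u\cdot(p-q)$ for some $p,q\in L$. Thus $\succsim_A$ determines $F(A)$, consistency is \eqref{eq:sign}, and Theorem \ref{thm:general} applies.
\end{proof}

An individual preference determines only the closed cone generated by $C_x$. Consistency across coalitions determines the set itself, on a scale common to all agents.

\subsection{Extended Pareto without completeness or minimal agreement}
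Now let $X$ be finite, and let $\succsim_A$ be given by any closed convex cone $U(A)\subset\R^m$. Suppose that individuals have complete preferences, $U(\{x\})=\R_+u_x$. In this setting, let $W(A)$ be the set of $w\in\R^A_+$ such that $w_xu_x+w_yu_y\in U(\{x,y\})$ for all pairs in $A$.

\begin{corollary}
Suppose that the utilities of any three or fewer agents are linearly independent, and that $p\succsim_Aq$ and $p\succsim_Bq$ imply $p\succsim_{A\cup B}q$ for disjoint $A,B$. Then every utility in $U(A)$ equals $\sum_{x\in A}w_xu_x$ for some $w\in W(A)$.
\end{corollary}

This is Lemma \ref{lem:cone} of the Appendix, because the differences of lotteries contain a neighborhood of $0$. For example, suppose that the agreements take the form $w_x\le r(x,y)w_y$ with finite positive rates, and that the grand coalition is not indifferent between all lotteries. Then $W(X)$ contains a strictly positive vector, so every cycle of distinct agents satisfies
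\[
r(x_1,x_2)\,r(x_2,x_3)\cdots r(x_k,x_1)\ge1 .
\]
This extends the no-arbitrage condition of \cite{BS} to rates with bid--ask spreads.

\section{Belief formation and average choice}\label{sec:belief}

\subsection{Belief formation}
Let $X$ be a set of disjoint signals and $\Omega$ a finite set of states. After observing $x$, an agent holds a single belief $f(x)\in\Delta(\Omega)$. After learning only that the signal lies in $A$, she holds a compact convex set of beliefs $F(A)$. Theorem \ref{thm:precise} reads as follows.

\begin{corollary}
Suppose that the beliefs $f(x)$ fill a convex set not contained in a line. Then $F$ satisfies the strict weighted averaging axiom if and only if there are positive functions $a\le b$ such that each $F(A)$ is the set of Bayesian posteriors on $\Omega$, given $A$, of the measures
\[
P(\omega,x)=w(x)f(x)(\omega),\qquad a\le w\le b .
\]
\end{corollary}

The axiom therefore determines both the updating rule, which is prior-by-prior conditioning, and the shape of the set of priors on signals. That set is an interval of (possibly infinite) measures in the sense of \cite{DH}. By \eqref{eq:psi}, the value $e_A(\xi)$ is the unique solution $t$ of
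\begin{equation}\label{eq:duet}
\sum_{x\in A}a(x)\big(\xi(f(x))-t\big)_+=\sum_{x\in A}b(x)\big(t-\xi(f(x))\big)_+ .
\end{equation}
This is a duet expectile in the terminology of \cite{BMWW}.

\subsection{Average choice}
Let $X=\R^d$ with $d\ge2$, and let $f(x)=x$. One may read $F(A)$ as the set of possible average choices from the menu $A$, or as a central region of the data set $A$.

\begin{corollary}
Such a rule satisfies the strict weighted averaging axiom and commutes with all isometries of $\R^d$ if and only if \eqref{eq:int} holds with $a\equiv1$ and $b$ equal to a constant $k\ge1$.
\end{corollary}

\begin{proof}
Suppose that $(a,b)$ represents $F$ and that $F$ commutes with a reflection $\rho$. Then $(a\circ\rho,b\circ\rho)$ also represents $F$, so it is a positive multiple of $(a,b)$. The multiple is $1$ because $\rho^2$ is the identity. Any two points are exchanged by a reflection, so $a$ and $b$ are constant. The converse is immediate.
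\end{proof}

By \eqref{eq:duet}, these sets are the expectile regions studied in \cite{CO}.

\section{Related literature}\label{sec:lit}

For point outcomes, versions of the weighted averaging axiom yield fixed weights in \cite{SS,BGSS,AES,HO}. The device of adding an auxiliary model and partitioning the enlarged group in two ways comes from \cite{BGSS,HO}. Eichberger and Guerdjikova \cite{EG} extend \cite{BGSS} to sets of beliefs. Their axiom is stated in terms of Minkowski averages, so its coefficients do not vary with the payoff.

The closest work on incomplete coalition preferences is \cite{BS,BSa}. These papers deduce the completeness of large coalitions from the completeness of a connected family of smaller ones. Theorem \ref{thm:pareto} requires no coalition of two or more agents to be complete. It does require independence of all triples, whereas \cite{BS} requires it only along a spanning tree. Cones of utilitarian weights go back to Sen \cite{Sen}. Danan, Gajdos and Tallon \cite{DGT13} aggregate sets of cardinal utilities that are given as inputs, while our sets $C_x$ are derived. Versions of Harsanyi's theorem for incomplete preferences and a fixed society appear in \cite{DGT15,KN}.

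Intervals of measures were introduced in \cite{DH} and characterized by invariance properties in \cite{Was}. Expectiles are characterized among law-invariant coherent risk measures by elicitability or by convex level sets \cite{Zie,DBBZ}. Bellini, Mao, Wang and Wu \cite{BMWW} obtain duet expectiles without law invariance, from an axiom on sums of acts. Grant, Kajii and Polak \cite{GKP} derive implicit additive representations from a weak sure-thing principle. These results work with all state-contingent payoffs, so a payoff can be changed in one state and left unchanged in the others. That operation is not available here, since a test is determined by its values at $d+1$ affinely independent points.

Barczy and P\'ales \cite{BP} show that symmetric, internal and asymptotically idempotent real estimators are given by additive scores. The scores $\tau_x$ in our proof play a similar role, but they are constructed without repeated observations, and we need to prove that they are concave in the test. The support count in Lemma \ref{lem:cone} is the familiar one for basic solutions in linear programming and network flows.

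Two cases are not classified here. One is the version of \eqref{eq:swa} in which $\lambda$ may equal $0$ or $1$. The other is that of imprecise individual models when the precise outputs fill only a proper convex subset of $\R^d$.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:precise}}

We begin with a lemma that bounds the outcome of a group by the outcomes of its pairs. For a cone $U$, let $U^+$ be the set of linear functionals that are nonnegative on $U$.

\begin{lemma}\label{lem:cone}
Let $(u_x)_{x\in Y}$ be a finite family in $\R^m$ in which any three or fewer vectors are linearly independent. For nonempty $A\subset Y$, let $U(A)$ be a closed convex cone. Assume that $U(\{x\})=\R_+u_x$, and that $U(A)^+\cap U(B)^+\subset U(A\cup B)^+$ for disjoint $A,B$. Define
\begin{align*}
W(A)&=\{w\in\R^A_+:\ w_xu_x+w_yu_y\in U(\{x,y\})\text{ for all distinct }x,y\in A\},\\
P(A)&=\Big\{\sum_{x\in A}w_xu_x:\ w\in W(A)\Big\}.
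\end{align*}
Then $U(A)\subset P(A)$ for all $A$.
\end{lemma}

\begin{proof}
By repeated use of the hypothesis, a functional that is nonnegative on all $u_x$, $x\in A$, belongs to $U(A)^+$. Thus $U(A)$ lies in the cone generated by these vectors, which proves the lemma for $|A|\le2$. We proceed by induction on $n=|A|\ge3$.

A closed convex cone in $\R^2$ is polyhedral. Hence $W(A)$ is defined by finitely many inequalities $g_j\cdot w\ge0$, $j\in J$. Each of them comes from a singleton or a pair $S_j\subset A$, has $g_j$ supported in $S_j$, and holds on $W(B)$ whenever $S_j\subset B$. Let $T\subset\R^A$ be the space of vectors $(\xi(u_x))_{x\in A}$, where $\xi$ ranges over all linear functionals. Since $\dim T\ge3$, the cone
\[
Q=\Big\{\phi\in\R^J_+:\ \sum_j\phi_jg_j\in T\Big\}
\]
is cut out of the orthant by at most $n-3$ linear equations. It is generated by its extreme rays, and a vector on an extreme ray has at most $n-2$ nonzero coordinates.

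Let $\xi\in P(A)^+$. By Farkas' lemma, $(\xi(u_x))_{x\in A}=\sum_j\phi_jg_j$ for some $\phi\in Q$. We claim that $\xi\in U(A)^+$. Only the restriction of $\xi$ to the span of the $u_x$, $x\in A$, matters. By decomposing $\phi$, we may therefore assume that $\phi$ has at most $n-2$ nonzero coordinates.

The pairs $S_j$ with $\phi_j>0$ then form a graph with $n$ vertices and at most $n-2$ edges, which is disconnected. So $A$ splits into nonempty sets $A_1,A_2$ such that each $S_j$ with $\phi_j>0$ lies in one of them. For $w\in W(A_i)$,
\[
\sum_{x\in A_i}w_x\xi(u_x)=\sum_{j:\,S_j\subset A_i}\phi_j\,g_j\cdot w\ge0 .
\]
By induction, $\xi\in U(A_1)^+\cap U(A_2)^+\subset U(A)^+$. This proves $P(A)^+\subset U(A)^+$. The cone $P(A)$ is polyhedral, hence closed, and so $U(A)\subset P(A)$.
\end{proof}

From now on, for a precise model we put $u_x=(1,f(x))$ and write $\xi(x)$ for $\xi(f(x))$. Suppose that $F$ satisfies the extended Pareto axiom, and put $I(x,y)=F(\{x,y\})$. Applying the lemma to the cones $U(A)=\{(w,wp):w\ge0,\ p\in F(A)\}$ gives
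\begin{equation}\label{eq:bound}
F(A)\subset F^\sharp(A)\qquad\text{for every $A$ in general position.}
\end{equation}

\subsubsection{The implication (2)$\Rightarrow$(1) and uniqueness}
The implication is Example \ref{ex:int}. Under \eqref{eq:int}, we have $r(x,y)=b(x)/a(y)$ whenever $f(x)\ne f(y)$. If $(a',b')$ also represents $F$, then $b'(x)/b(x)=a'(y)/a(y)$ for all such pairs. There are at least three distinct outputs, so all these quotients are equal.

\subsubsection{The implication (1)$\Rightarrow$(2)}
Let $D$ be the set of individual outputs. Every $F(A)$ lies in $D$. After passing to the affine hull, we may assume that $D$ has nonempty interior in $\R^d$, with $d\ge2$.

\step{Step 1: a four-point identity.}
If $f(x)\ne f(y)$, then by \eqref{eq:sign} the set $F(\{x,y\})$ lies in the open segment between the two outputs. Thus $r(x,y)\in(0,\infty)$ is defined. For $A$ in general position,
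\[
W(A)=\{w\in\R^A_+:\ w_x\le r(x,y)w_y\text{ for all distinct }x,y\in A\},
\]
and the nonzero elements of this cone are strictly positive. Say that $\xi$ \emph{balances} $(x,y)$ if $\xi(x)<0$ and $\xi(y)=-r(x,y)\xi(x)$. In that case $e_{\{x,y\}}(\xi)=0$. For $f(x)\notin\{f(y),f(y')\}$, define
\[
h_{y,y'}(x)=\frac{r(x,y)}{r(x,y')} .
\]

Let $A=\{x,z,y,y'\}$ consist of four models in general position, and suppose that one test $\xi$ balances both $(x,y)$ and $(z,y')$. Then $e_A(\xi)=0$. By \eqref{eq:bound}, some strictly positive $w\in W(A)$ satisfies
\[
|\xi(x)|\big(r(x,y)w_y-w_x\big)+|\xi(z)|\big(r(z,y')w_{y'}-w_z\big)=0 .
\]
Both terms are nonnegative, so both vanish. Therefore
\[
r(x,y)r(z,y')=\frac{w_xw_z}{w_yw_{y'}}\le r(x,y')r(z,y),
\]
that is, $h_{y,y'}(x)\le h_{y,y'}(z)$. If such a test also exists with $y$ and $y'$ exchanged, we get
\begin{equation}\label{eq:four}
h_{y,y'}(x)=h_{y,y'}(z).
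\end{equation}
We use this in two cases.

\textbf{Case 1:} The four outputs are affinely independent. The values of a test at these points can be prescribed freely, so \eqref{eq:four} holds.

\textbf{Case 2:} The outputs of $x,y,y'$ are not collinear, and $f(z)$ lies in the open triangle that they span. Write $u_z=\alpha u_x+\beta u_y+\beta'u_{y'}$, with positive coefficients of sum $1$. Choose $\xi$ with
\[
\xi(x)=-1,\qquad\xi(y)=r(x,y),\qquad\xi(y')=\frac{r(z,y')\big(\alpha-\beta r(x,y)\big)}{1+\beta'r(z,y')} .
\]
Then $\xi(y')=-r(z,y')\xi(z)$, so $\xi$ balances both pairs as soon as $\alpha>\beta r(x,y)$. The condition for the exchanged pairs is $\alpha>\beta'r(x,y')$. Neither condition involves the rates of $z$. Hence \eqref{eq:four} holds for every $z$ whose output is in the open triangle and close enough to $f(x)$.

\step{Step 2: defining $a$ and $b$.}
We show that each function $h_{y,y'}$ is constant. Fix $x$ with $f(x)\in\inte D$ and an open ray starting at $f(x)$. Let $\ell$ be the line containing the ray. Call two models $y,y'$ with outputs off $\ell$ \emph{linked} if \eqref{eq:four} holds for all $z$ whose output is on the ray and close enough to $f(x)$. This is an equivalence relation, because $h_{y,y''}=h_{y,y'}h_{y',y''}$.

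There is only one equivalence class. If $d\ge3$, choose $y''$ with output outside the two planes spanned by $\ell$ with $f(y)$ and with $f(y')$. By Case 1, it is linked to both $y$ and $y'$. If $d=2$, Case 2 shows that two models are linked whenever the segment between their outputs crosses the ray. Fix a point $p_0\in\inte D$ on the ray. Each $y$ is linked to all models with outputs close enough to $p_0$ on the other side of $\ell$. Models with outputs close to $p_0$ on opposite sides of $\ell$ are also linked. So all models with outputs off $\ell$ are linked.

Now fix $y,y'$, and let $\ell$ be a line avoiding their outputs. For each $x$ with $f(x)\in\ell\cap\inte D$, the function $h_{y,y'}$ takes the value $h_{y,y'}(x)$ at all models with outputs in a punctured neighborhood of $f(x)$ in $\ell$. Thus, along $\ell\cap\inte D$, it depends only on the output and is locally constant, hence constant. Any two points of $\inte D\setminus\{f(y),f(y')\}$ can be joined through a third by two such lines. So $h_{y,y'}$ is constant on the models with outputs in this set.

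Suppose next that $f(x)\notin\{f(y),f(y')\}$ lies on the boundary of $D$. Choose $y''$ with output in $\inte D$, off the lines joining $f(x)$ to $f(y)$ and to $f(y')$. The two resulting open triangles lie in $\inte D$. By Case 2, both $h_{y,y''}$ and $h_{y',y''}$ take their interior values at $x$, and so does their quotient $h_{y,y'}$.

Fix $y_0$, and let $a(y)$ be the constant value of $h_{y_0,y}$. Then $h_{y,y'}=a(y')/a(y)$, so $r(x,y)a(y)$ does not depend on $y$. Call it $b(x)$. We have shown that
\[
r(x,y)=b(x)/a(y)\qquad\text{whenever }f(x)\ne f(y).
\]

To see that $a(x)\le b(x)$, choose $y,z$ so that the three outputs are not collinear. Take a test that vanishes at $f(x)$ and balances $(y,z)$. Its value for $\{x,y,z\}$ is $0$. By \eqref{eq:bound}, some strictly positive $w\in W(\{x,y,z\})$ has $w_y=r(y,z)w_z$. Hence $r(y,z)\le r(y,x)r(x,z)$, which says that $a(x)\le b(x)$.

Let $Z(A)$ be the right side of \eqref{eq:int}, and define $\psi_A$ by \eqref{eq:psi}. If $A$ is in general position and $w\in W(A)$ is nonzero, then $\max_xw_x/b(x)\le\min_xw_x/a(x)$. A positive multiple of $w$ therefore lies between $a$ and $b$. By \eqref{eq:bound},
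\begin{equation}\label{eq:upper}
F(A)\subset Z(A)\qquad\text{for every $A$ in general position.}
\end{equation}
Equality holds when $|A|\le2$.

\step{Step 3: equality for generic groups.}
Call $B\in X^*$ \emph{generic} if its outputs are distinct and the vectors
\[
u_z,\qquad u_{z'},\qquad\sum_{x\in S}c_xu_x
\]
are linearly independent for all distinct $z,z'\in B$, all nonempty $S\subset B\setminus\{z,z'\}$, and all choices $c_x\in\{a(x),b(x)\}$. A generic group is in general position, and its nonempty subsets are generic. We prove that $F(B)=Z(B)$ for generic $B$, by induction on $|B|$.

Let $|B|\ge3$. By \eqref{eq:upper}, it suffices to show that each vertex $v$ of the polytope $Z(B)$ belongs to $F(B)$. Write $v=\pi(\hat v)$, where $\hat v=\sum_{x\in B}c_xu_x$ and $c_x\in\{a(x),b(x)\}$. By genericity, $v$ lies on no line through two outputs of $B$. Hence the equations $\xi(x)=0$, $x\in B$, define distinct hyperplanes in the space $v^\perp$ of tests vanishing at $v$.

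The tests in $v^\perp$ that are positive on $Z(B)\setminus\{v\}$ form a nonempty open subset of $v^\perp$. Choose one, $\xi_0$, that vanishes at no output of $B$. Let $\Lambda$ be the open convex cone of tests having the same signs as $\xi_0$ on $B$. Since $\psi_B(\xi_0)=0=\sum_xc_x\xi_0(x)$, we have
\begin{equation}\label{eq:lin}
\psi_x(\xi)=c_x\xi(x)\qquad\text{for }x\in B,\ \xi\in\Lambda .
\end{equation}

Move from $\xi_0$ along a ray in $v^\perp$ that meets one of the hyperplanes above and avoids their pairwise intersections. Stop at the first hyperplane. This gives $\xi_1\in v^\perp$ that vanishes at exactly one $z\in B$ and has the signs of $\xi_0$ on $B\setminus\{z\}$. Put $s=\sgn\xi_0(z)$ and $\hat q=\hat v-c_zu_z$, so that $\xi_1(\hat q)=0$. The vectors $\hat q$ and $u_z$ are independent. A small perturbation of $\xi_1$ therefore gives $\xi_2\in\Lambda$ with $\xi_2(\hat q)=0$. In particular, $s\,\xi_2(v)>0$.

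The point $v$ is in the relative interior of the convex hull of the outputs of $B$. On that hull, $\xi_0$ and $\xi_1$ are linearly independent, and both vanish at $v$. Since $D$ is convex, there is a model $y$ with output arbitrarily close to $v$ such that
\[
\xi_0(y)=0,\qquad s\,\xi_1(y)<0,\qquad s\,\xi_2(y)>0 .
\]
If the output is close enough to $v$, then $y\notin B$ and $B\cup\{y\}$ is in general position.

The function $\psi_{\{y,z\}}$ has sign $-s$ at $\xi_1$ and sign $s$ at $\xi_2$. It therefore vanishes at some $\xi$ strictly between them, and $\xi\in\Lambda$. By \eqref{eq:lin}, we also have $\psi_{B\setminus\{z\}}(\xi)=\xi(\hat q)=0$. The induction hypothesis gives $e_{B\setminus\{z\}}(\xi)=e_{\{y,z\}}(\xi)=0$, and hence $e_{B\cup\{y\}}(\xi)=0$.

Take $p\in F(B\cup\{y\})$ with $\xi(p)=0$. By \eqref{eq:upper}, it is represented by weights $a\le w\le b$. These satisfy
\[
\sum_{x\in B\cup\{y\}}w_x\xi(x)=0=\psi_{B\cup\{y\}}(\xi),
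\]
so each term equals its minimum $\psi_x(\xi)$. For $x\in B$ we have $\xi(x)\ne0$, and \eqref{eq:lin} gives $w_x=c_x$. Thus $p=\pi(\hat v+w_yu_y)$ and $\xi_0(p)=0$. It follows that $e_{B\cup\{y\}}(\xi_0)\le0$. Since $\xi_0(y)=0$, the sign rule yields $e_B(\xi_0)\le0$. The only point of $Z(B)$ at which $\xi_0\le0$ is $v$, so $v\in F(B)$.

\step{Step 4: equality for all groups.}
For an integer $M\ge1$, let $X_M=\{x:1/M\le a(x)\le b(x)\le M\}$. By Baire's theorem, the open set
\[
O=\bigcup_{M}\inte\cl\{f(x):x\in X_M\}
\]
is dense in $\inte D$. Call a test \emph{regular} if it is nonconstant and vanishes at some point of $O$. The regular tests form an open set, which is dense among the tests taking both signs on $D$.

Suppose that $F(A)\ne Z(A)$. By separation, $e_A(\xi)\psi_A(\xi)<0$ on a nonempty open set of tests. These tests take both signs on $D$, so one of them, $\xi$, is regular. Put $s=\sgn\psi_A(\xi)$ and $\varepsilon=|\psi_A(\xi)|/|A|$. We will obtain a contradiction by showing that $s\,e_A(\xi)>0$.

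Choose $M$ and an open ball $V$, centered on $\{\xi=0\}$, in which the outputs of $X_M$ are dense. Since $d\ge2$, we can take $V$ to contain no output of $A$. Pick $p_\pm\in V$ with $0<\pm\xi(p_\pm)<\varepsilon/M$. By density, there are two sequences $y_n^\pm\in X_M$, jointly in general position, whose outputs lie in $V$ and converge to $p_\pm$. After passing to subsequences,
\[
\psi_{y_n^+}(\xi)\to\alpha,\qquad\psi_{y_n^-}(\xi)\to-\beta,\qquad\alpha,\beta\in(0,\varepsilon).
\]
For each $x\in A$, choose integers $k_x,l_x\ge0$ with $0<s\big(\psi_x(\xi)+k_x\alpha-l_x\beta\big)<\varepsilon$. Form disjoint sets $E_x$, each consisting of $k_x$ terms of the first sequence and $l_x$ terms of the second, and let $E$ be their union. For any choice of sufficiently late terms,
\begin{equation}\label{eq:small}
0<s\,\psi_{\{x\}\cup E_x}(\xi)<\varepsilon\qquad(x\in A).
\end{equation}

We can also make every $\{x\}\cup E$, $x\in A$, generic. To do so, draw each member of $E$ independently and uniformly from its own block of $N$ late terms, with disjoint blocks. A failure of genericity means that $f(z)$, $f(z')$ and a point $q=\pi(\sum_{y\in S}c_yu_y)$ are collinear, where $z,z'\notin S$. The number of conditions to check does not depend on $N$. In each of them we may assume that $z'$ is one of the random members. If $q\ne f(z)$, at most two of the $N$ candidates for $z'$ have outputs on the line through these two points. The event $q=f(z)$ has probability at most $1/N$ if $z$ is random. It is impossible if $z=x$, since then $q\in V$. So each condition fails with probability at most $3/N$, and a suitable choice exists for large $N$.

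Summing \eqref{eq:small} gives $s\,\psi_E(\xi)<|A|\varepsilon-|\psi_A(\xi)|=0$. In particular, $E$ is nonempty. By Step 3, $s\,e_E(\xi)<0$, and $s\,e_{\{x\}\cup E_x}(\xi)>0$ for every $x\in A$. Applied to the partition of $A\cup E$ into the sets $\{x\}\cup E_x$, the sign rule gives $s\,e_{A\cup E}(\xi)>0$. Applied to the partition into $A$ and $E$, it then forces $s\,e_A(\xi)>0$. This is the required contradiction. \qed

\subsection{Proof of Theorem \ref{thm:general}}

We first record an observation. Let $C_x\subset\R_{++}\times\R^d$, $x\in A$, be nonempty convex sets, closed in $\R^{1+d}$, with $\pi(C_x)$ bounded. The weight coordinate is bounded away from zero on each $C_x$, since otherwise $C_x$ would contain the origin. The set $Z(A)=\cl\pi(\sum_{x\in A}C_x)$ is compact and convex, and we obtain
\begin{equation}\label{eq:obs}
\min_{Z(A)}\xi\ge0\iff\sum_{x\in A}\sigma_{C_x}(\xi)\ge0,\qquad\qquad
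\min_{Z(A)}\xi>0\ \Longrightarrow\ \sum_{x\in A}\sigma_{C_x}(\xi)>0 .
\end{equation}

\subsubsection{The implication (2)$\Rightarrow$(1)}
Suppose that $\sum_{x\in A}\sigma_{C_x}(\xi)>0$. By continuity, the same holds for $\xi-t$ when $t>0$ is small, so $e_A(\xi)>0$. Together with \eqref{eq:obs}, this gives
\begin{equation}\label{eq:sgnsum}
\sgn e_A(\xi)=\sgn\sum_{x\in A}\sigma_{C_x}(\xi)\qquad\text{for all }A\text{ and }\xi .
\end{equation}
The sign rule \eqref{eq:sign} follows.

\subsubsection{The implication (1)$\Rightarrow$(2)}
Let $X_0$ be the set of precise models. Apply Theorem \ref{thm:precise} to $X_0$, and keep the notation $a,b,\psi,X_M,O$ from its proof, with $\psi_\emptyset=0$. Here $D=\R^d$, so the regular tests form an open dense cone $\mathcal R\subset\Xi$. We use groups of precise models as a scale on which to measure all other models.

\step{Step 1: the scale is dense.}
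Call $(\xi,\eta)$ a \emph{regular pair} if the two tests have linearly independent linear parts and a common zero in $O$. Since $d\ge2$, such pairs are dense in $\Xi^2$, and every regular test belongs to one. If $(\xi,\eta)$ is a regular pair, then $\xi$, $\eta$ and $\xi+\eta$ are regular.

Fix a regular pair and a finite set of excluded models. We claim that the vectors $(\psi_E(\xi),\psi_E(\eta))$ are dense in $\R^2$, where $E$ ranges over the nonempty finite sets of non-excluded precise models $y$ with $\xi(y)\eta(y)>0$.

For such a model, $(\psi_y(\xi),\psi_y(\eta))$ equals $(\xi(y),\eta(y))$ multiplied by $a(y)$ or by $b(y)$. Near the common zero, the outputs of some $X_M$ are dense. Hence, for each $\varepsilon>0$ and each of the four directions $\pm(1,2)$, $\pm(2,1)$, there is a sequence of distinct such models whose vectors converge to a nonzero vector in that direction, of length less than $\varepsilon$. The nontrivial nonnegative integer combinations of the four limits come within $3\varepsilon$ of every point of $\R^2$. This proves the claim.

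In particular, for each regular $\xi$, the numbers $\psi_E(\xi)$ are dense in $\R$, even if $E$ must be nonempty and avoid a given finite set.

\step{Step 2: the score of a model.}
For $x\in X$ and $\xi\in\mathcal R$, define
\[
\tau_x(\xi)=\sup\big\{-\psi_E(\xi):\ E\subset X_0\setminus\{x\}\text{ finite},\ e_{\{x\}\cup E}(\xi)\ge0\big\}\in[-\infty,\infty].
\]
The set $E$ may be empty, and $\sup\emptyset=-\infty$. The function $\tau_x$ is positively homogeneous. We claim that, for every finite $E\subset X_0\setminus\{x\}$,
\begin{equation}\label{eq:thr}
\tau_x(\xi)+\psi_E(\xi)\ne0\quad\Longrightarrow\quad\sgn e_{\{x\}\cup E}(\xi)=\sgn\big(\tau_x(\xi)+\psi_E(\xi)\big).
\end{equation}
We suppress $\xi$ in the proof. The negative case follows from the definition. In the positive case, there is $E'$ with $e_{\{x\}\cup E'}\ge0$ and $\psi_{E'}<\psi_E$.

Assume first that $E\cap E'=\emptyset$. By Step 1, choose a nonempty finite $G\subset X_0$, disjoint from $\{x\}\cup E\cup E'$, with $-\psi_E<\psi_G<-\psi_{E'}$. Then $e_{E\cup G}>0>e_{E'\cup G}$. Consider the two partitions
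\[
(\{x\}\cup E')\cup(E\cup G)=(\{x\}\cup E)\cup(E'\cup G).
\]
The first shows that this group has positive value. The second then forces $e_{\{x\}\cup E}>0$. If $E$ and $E'$ overlap, apply this argument twice, through a set $E''$ that is disjoint from $\{x\}\cup E\cup E'$ and satisfies $\psi_{E'}<\psi_{E''}<\psi_E$. This proves \eqref{eq:thr}.

The map $\tau_x:\mathcal R\to[-\infty,\infty]$ is continuous. Indeed, if $\tau_x(\xi)>t$, choose $E$ with $t<-\psi_E(\xi)<\tau_x(\xi)$. The inequalities $e_{\{x\}\cup E}>0$ and $-\psi_E>t$ hold at $\xi$, hence near $\xi$, and there they give $\tau_x>t$. If $\tau_x(\xi)<t$, choose $E$ with $\tau_x(\xi)<-\psi_E(\xi)<t$. Then $e_{\{x\}\cup E}<0$ and $-\psi_E<t$ near $\xi$, and \eqref{eq:thr} gives $\tau_x\le-\psi_E<t$ there.

\step{Step 3: the score is a support function.}
Consider the open cone
\[
\Gamma=\{(\xi,t)\in\mathcal R\times\R:\ t<\tau_x(\xi)\}.
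\]
Let $(\xi,t),(\eta,t')\in\Gamma$, where $(\xi,\eta)$ is a regular pair. By Step 1, there is a finite $E\subset X_0\setminus\{x\}$, on each member of which $\xi$ and $\eta$ have the same sign, such that
\[
t<-\psi_E(\xi)<\tau_x(\xi),\qquad t'<-\psi_E(\eta)<\tau_x(\eta).
\]
By \eqref{eq:thr}, both tests are positive on $F(\{x\}\cup E)$, and hence so is their sum. The agreement of signs gives $\psi_E(\xi+\eta)=\psi_E(\xi)+\psi_E(\eta)$. Therefore $(\xi+\eta,t+t')\in\Gamma$. Since $\Gamma$ is open and regular pairs are dense, $\cl\Gamma$ is a convex cone.

It follows that $\cl\Gamma$ is the hypograph of an upper semicontinuous, concave, positively homogeneous function $\sigma_x:\Xi\to[-\infty,\infty]$. Because $\tau_x$ is continuous on the open set $\mathcal R$, we have $\sigma_x=\tau_x$ on $\mathcal R$.

Choose a precise model $y$ with $f(y)\notin F(x)$, and a test $\xi$ with $\xi(y)<e_{\{x\}}(\xi)$. By \eqref{eq:swa},
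\[
\xi(y)<e_{\{x,y\}}(\xi)<e_{\{x\}}(\xi).
\]
Adding constants to $\xi$ and perturbing, we obtain regular tests $\xi'$ and $\xi''$ with
\[
e_{\{x,y\}}(\xi')<0<e_{\{x\}}(\xi'),\qquad\qquad\xi''(y)<0<e_{\{x,y\}}(\xi'').
\]
Step 2 then gives $0\le\sigma_x(\xi')\le-\psi_y(\xi')$ and $\sigma_x(\xi'')\ge-\psi_y(\xi'')>0$.

If $\sigma_x$ took the value $+\infty$, the closed convex cone $\cl\Gamma$ would contain $(0,1)$, and $\sigma_x$ would have no finite value. This contradicts the bounds at $\xi'$. An upper semicontinuous, concave, positively homogeneous function that is somewhere finite and never $+\infty$ equals $\sigma_C$ for a unique nonempty closed convex set $C$ \cite[Theorem 13.2]{Roc}. Let $C_x\subset\R^{1+d}$ be this set for $\sigma_x$.

If $e_{\{x\}}(\xi)\ge0$, then $\xi$ is a limit of regular tests that are positive on $F(x)$, and upper semicontinuity gives $\sigma_x(\xi)\ge0$. Hence $C_x$ lies in the cone $\{(w,wp):w\ge0,\ p\in F(x)\}$. Moreover, $0\notin C_x$ because $\sigma_x(\xi'')>0$. Thus $C_x\subset\R_{++}\times\R^d$ and $\pi(C_x)\subset F(x)$, so \eqref{eq:obs} applies.

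\step{Step 4: the representation.}
Let $A\in X^*$ and $\xi\in\mathcal R$, and suppose that $\sum_{x\in A}\sigma_x(\xi)\in[-\infty,\infty)$ has sign $s\ne0$. By Step 1, there are disjoint nonempty finite sets $E_x\subset X_0\setminus A$, with union $E$, such that
\[
s\big(\sigma_x(\xi)+\psi_{E_x}(\xi)\big)>0\quad(x\in A),\qquad\qquad s\,\psi_E(\xi)<0 .
\]
If all scores are finite, it suffices to make each $s(\sigma_x(\xi)+\psi_{E_x}(\xi))$ small and positive. If some score is $-\infty$, then $s=-1$, and we take the corresponding $\psi_{E_x}(\xi)$ large.

By \eqref{eq:thr} and the sign rule, $s\,e_{A\cup E}(\xi)>0$. Since $s\,e_E(\xi)<0$, we get $s\,e_A(\xi)>0$. In view of \eqref{eq:obs}, the numbers $e_A(\xi)$ and $\min_{Z(A)}\xi$ never have strictly opposite signs at a regular test. If $F(A)\ne Z(A)$, they would have strictly opposite signs on a nonempty open set of tests. Since $\mathcal R$ is dense, \eqref{eq:main} holds.

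\step{Step 5: $C_x$ is a weight set.}
It remains to prove that $\sigma_x$ is continuous away from $0$. Let $\Xi_x$ be the convex cone on which it is finite. The function is continuous outside $\Xi_x$ by upper semicontinuity, and on $\inte\Xi_x$ by concavity. So it suffices to exclude a nonzero $\xi\in\Xi_x\setminus\inte\Xi_x$.

Suppose that such a $\xi$ exists. The constant test $1$ is interior to $\Xi_x$, so $\xi-t\notin\Xi_x$ for all $t>0$. These two facts show that $\xi$ is neither a positive nor a negative constant. By \eqref{eq:main} and \eqref{eq:obs}, the second also shows that
\[
e_{A}(\xi)\le0\qquad\text{for every }A\ni x .
\]
For a precise model $y$ with $\xi(y)>0$, \eqref{eq:obs} gives $\sigma_y(\xi)>0$. There are uncountably many such models. Hence some finite set $E\not\ni x$ of them satisfies $\sigma_x(\xi)+\sum_{y\in E}\sigma_y(\xi)\ge0$, that is, $e_{\{x\}\cup E}(\xi)\ge0$. Adding one more such model makes the value strictly positive, by the sign rule. This is a contradiction.

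\subsubsection{Uniqueness and compactness}
Let $(C'_x)$ be any family of weight sets representing $F$. For precise $y$, the set $C'_y$ is a closed interval on the ray through $u_y$. It is bounded, since otherwise $\sigma_{C'_y}$ would be discontinuous at each nonzero test vanishing at $f(y)$. By the uniqueness in Theorem \ref{thm:precise}, we may rescale the family so that $C'_y=[a(y),b(y)]u_y$ for all $y\in X_0$. Now \eqref{eq:sgnsum}, Step 1 and the definition of $\tau_x$ show that $\sigma_{C'_x}=\tau_x$ on $\mathcal R$. By continuity, $\sigma_{C'_x}=\sigma_x$ everywhere, so $C'_x=C_x$.

If $C_x$ is unbounded, it has a recession direction $u\ne0$. This direction lies in the cone over $F(x)$, so its weight coordinate is positive. For $A\ni x$ and $c\in\sum_{y\in A}C_y$, the points $\pi(c+nu)\in F(A)$ converge to $\pi(u)$. Thus $\pi(u)\in\bigcap_{A\ni x}F(A)$.

Conversely, let $C_x$ be compact and $p\in\R^d$. Choose a regular $\xi$ with $\xi(p)<0$, and a finite $E\subset X_0\setminus\{x\}$ with $\sigma_x(\xi)+\psi_E(\xi)>0$. By \eqref{eq:thr}, $p\notin F(\{x\}\cup E)$. \qed

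\subsection{Proof of Theorem \ref{thm:pareto}}

Assume (1). By \eqref{eq:bound}, $F(A)\subset F^\sharp(A)$ for all $A$. In particular, $W(A)\ne\{0\}$ for all $A$. Choose a nonzero $w^1\in W(X)$, and let $Y_1$ be its support. If $Y_1\ne X$, choose a nonzero $w^2\in W(X\setminus Y_1)$ with support $Y_2$, and continue until $X$ is exhausted. Rank $Y_1$ above $Y_2$, and so on, and give $x\in Y_i$ the weight $w^i_x$. Let $g$ be the resulting ranked weighted average. For distinct $x\in Y_i$ and $y\in Y_j$ with $i\le j$,
\[
g(\{x,y\})=\frac{w^i_xf(x)+w^i_yf(y)}{w^i_x+w^i_y}\in I(x,y).
\]
This proves (2).

Assume (2). Given $A$, let $w$ agree with the weights of $g$ on the highest-ranked members of $A$ and vanish on the other members. Whenever $w_x+w_y>0$, the corresponding average of the pair is $g(\{x,y\})$. So $w$ is a nonzero element of $W(A)$, and $F^\sharp(A)\in\mathcal K$. By definition, $F^\sharp$ has the prescribed values on singletons and pairs. Finally, for disjoint $A,B$, an element of $W(A\cup B)$ restricts to elements of $W(A)$ and $W(B)$. Hence $F^\sharp(A\cup B)\subset\conv(F^\sharp(A)\cup F^\sharp(B))$, and $F^\sharp$ is a rule as in (1). \qed

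\end{document}
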